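# Multi-Agent Contracts with Independent Types: Approximating Dominant-Strategy Menus for Supermodular Rewards Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hidden-action principal-agent problems in which each of several agents has a private type and produces an individual outcome, and the principal's reward has increasing returns. Under first-order stochastic dominance, Castiglioni, Marchesi, and Gatti compute an almost optimal dominant-strategy incentive compatible (DSIC) menu of randomized contracts in time polynomial in the number of possible type profiles. When types are *independent*, that number is exponential. We determine the complexity of this case.

We prove that it is PSPACE-hard to distinguish instances in which the principal can earn an inverse-polynomial amount from those in which she can earn nothing. This holds with at most four types, four actions, and ten outcomes per agent, public costs, and a reward that is an explicit quadratic polynomial with non-negative coefficients. Unless PSPACE = MA, some of these instances have no approximately optimal DSIC menu that a polynomial-size circuit can run. For rewards given by a value oracle, we obtain an unconditional exponential lower bound.

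We then give a matching algorithm, assuming that expected rewards can be evaluated efficiently. It runs an exactly DSIC menu with additive loss $\epsilon$, in space polynomial in the instance size and $1/\epsilon$. For fixed $\epsilon$, its time is polynomial for quadratic rewards and quasi-polynomial in general. Hence, approximating the optimum to inverse-polynomial additive error is PSPACE-complete.

## 1 Introduction

In a *hidden-action principal-agent problem*, a principal pays agents for the outcomes they produce, since she cannot see their effort. Think of a firm that hires several specialists for one project. It can inspect what each of them delivers, and good work by one makes the work of the others more valuable. However, it does not know how capable each specialist is.

Castiglioni, Marchesi, and Gatti [7] introduced a model of such settings, with *individual outcomes* and a joint reward. For rewards with increasing returns, and under a stochastic dominance condition, they find an optimal contract in polynomial time. They extend this result to private types, up to an arbitrarily small additive loss, by means of DSIC menus of randomized contracts. This suggests that private information adds no computational difficulty.

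Their algorithm, however, takes as input a list of all possible type profiles. The standard assumption in mechanism design is that types are independent, and then even two types per agent give $2^n$ profiles. In this paper, we ask whether the problem remains tractable when the input lists only each agent's own type distribution.

### 1.1 Original Contributions

Our main result is that independent private types take the problem from polynomial time to PSPACE-completeness. This happens even though agents report only once, randomization is allowed, and there are no externalities among them.

In Section 3, we encode the interactive proof for PSPACE as a linear system whose unknowns are functions on the hypercube. We then bring the system to a form with a single constraint linking neighboring points in each direction of the cube.

In Section 4, we implement each such constraint through the information rents of one agent. It follows that deciding whether the principal can earn $1/\mathrm{poly}$ or nothing is PSPACE-hard, even for quadratic rewards and agents of constant size (Theorem 1). The connection to interactive proofs is the following. A prover must fix each message before seeing the verifier's next challenge. Likewise, a DSIC principal must fix the options offered to an agent without seeing his report.

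The same construction rules out small circuits for good menus unless PSPACE = MA (Corollary 1), and it gives an exponential query lower bound for general supermodular rewards (Theorem 2). It also shows that requiring dominant strategies, rather than Bayesian incentive compatibility, can cost the principal all of her utility (Proposition 1).

In Section 5, we give an additive approximation scheme that works in polynomial space (Theorem 3). This establishes PSPACE-completeness (Corollary 2). For quadratic rewards, the scheme takes polynomial time for every fixed error, whereas a fully polynomial scheme would imply PSPACE = BPP.

### 1.2 Related Works

**Works on contracts.** Menus of randomized contracts, and the linear program that optimizes them for one agent, are due to Castiglioni et al. [6] and Gan et al. [13]. The closest work to ours is [7], whose model we use. Cacciamani et al. [4] consider DSIC randomized contracts for agents with a joint outcome, and Bollini et al. [3] match tasks to agents with private costs and success probabilities. With a joint outcome, supermodular rewards are hard to approximate even without private types [11, 12]. Our instances are instead easy when types are known.

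**Works on the complexity of optimal mechanisms.** For a constant number of agents, optimal randomized mechanisms are found by linear programming [9]. For many independent bidders, Cai et al. [5] reduce Bayesian incentive compatible revenue maximization to welfare maximization. Yao [25] shows that the Bayesian and dominant-strategy optima can differ. Known lower bounds include #P-hardness of exactly optimal auctions [10, 18], query lower bounds for black-box reductions [8], and hardness results for interdependent values [19]. We know of no earlier PSPACE-hardness result for one-shot mechanism design with explicit independent priors.

**Works behind our techniques.** We use the arithmetization of Lund et al. [20] and Shamir [23], with Shen's degree reduction [24]. A precedent for our results is the PSPACE-completeness of approximating the no-signaling value of two-prover games, which is another exponentially large linear program [15, 16]. The query bound uses an argument from [1, 17]. No-regret learning was applied to Bayesian auction design in [2], and evaluating an iterative algorithm by local recursion is an idea of Parnas and Ron [21].

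## 2 The Principal-Multi-Agent Problem with Independent Types

There are $n$ agents. Agent $i$ has finite sets of types $\Theta_i$, actions $A_i$, and outcomes $\Omega_i\subset\mathbb R^q_+$. His type is drawn from a full-support distribution $\lambda_i$, independently of the others. For type $\theta_i$, action $a_i$ has cost $c_{i,\theta_i,a_i}\in[0,1]$ and outcome distribution $F_{i,\theta_i,a_i}$. Every agent has a null action of cost zero.

Outcomes are independent given types and actions. A tuple of outcomes $\omega$ gives the principal reward $g(\omega)\in[0,1]$. We write $R_{\theta,a}$ for the expected reward under type profile $\theta$ and action profile $a$.

### 2.1 Menus and Principal's Optimization Problem

A *contract* $(p,a)$ gives each agent a payment vector $p_i\in\mathbb R_+^{\Omega_i}$ and a recommended action $a_i$. A *menu* $\Gamma$ assigns to each reported profile $\theta$ a finitely supported distribution $\gamma^\theta$ over contracts. It is *DSIC* if, for all $i$, $\theta$, and $\theta_i'$,

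$$
\mathbb E_{\gamma^{\theta}}\big[F_{i,\theta_i,a_i}\cdot p_i-c_{i,\theta_i,a_i}\big]\ \ge\ \mathbb E_{\gamma^{(\theta_i',\theta_{-i})}}\Big[\max_{a'\in A_i}\big(F_{i,\theta_i,a'}\cdot p_i-c_{i,\theta_i,a'}\big)\Big].\tag{1}
$$

The case $\theta_i'=\theta_i$ says that recommendations are best responses. Because of the null action, every agent has non-negative expected utility. The principal's utility is

$$
U(\Gamma)=\mathbb E_\theta\,\mathbb E_{\gamma^\theta}\Big[R_{\theta,a}-\sum_iF_{i,\theta_i,a_i}\cdot p_i\Big],
$$

and $\mathrm{OPT}$ is its supremum over DSIC menus. Paying nothing shows that $\mathrm{OPT}\ge0$.

### 2.2 On the Representation of Rewards and Menus

We work under the conditions for which [7] obtains its optimal algorithms.

**Definition 1 (Supermodular instance).** An instance is *supermodular* if:

1. $g$ is increasing and *IR-supermodular*, that is, $g(\omega+\delta)-g(\omega)\le g(\omega'+\delta)-g(\omega')$ whenever $0\le\omega\le\omega'$ and $\delta\ge0$;
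2. *first-order stochastic dominance* (FOSD) holds, that is, for each agent and type, with actions ordered by cost, the probability of every downward-closed set of outcomes is non-increasing in the action.

It is *quadratic* if, in addition, $g$ is an explicitly given polynomial of degree two with non-negative coefficients.

Every polynomial with non-negative coefficients satisfies the first condition. We write $|I|$ for the size of an instance. Since a menu has exponentially many entries, we do not ask an algorithm to list them. We say that it *runs* $\Gamma$ if, given a reported profile $\theta$, it samples from $\gamma^\theta$.

## 3 Reducing PSPACE to Linear Systems over the Hypercube

In this section, we build the linear systems that Section 4 turns into contract design problems. The proofs are in Appendix A.

### 3.1 Preliminaries on Cube Systems

For $r\in\{0,1\}^D$, let $r^{\oplus i}$ be $r$ with bit $i$ flipped. Expectations in this section are over uniform $r$.

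**Definition 2 (Cube system).** A *cube system* has a dimension $D$, a set $V$ of variables with a distinguished root, and a list of constraints. An *assignment* gives each $v\in V$ a function $x_v:\{0,1\}^D\to\mathbb R_+$. There are four kinds of constraints, each with a *violation*:

- an *equation* $(G,J,J')$, for a subcube $G$ (the *guard*) and lists of variables $J,J'$, has violation $\mathbb E\big[\mathbf 1_G\,\lvert\sum_{v\in J}x_v-\sum_{v\in J'}x_v\rvert\big]$;
- an *exclusion* $(v,Z)$, for $Z\subseteq\{0,1\}^D$, has violation $\mathbb E[\mathbf 1_Z\,x_v]$;
- an *invariance* $(v,i)$ has violation $\mathbb E\lvert x_v(r)-x_v(r^{\oplus i})\rvert$;
- a *gate* $(u,v,w,i)$ has violation $\mathbb E\lvert x_u(r)-x_v(r)-x_w(r^{\oplus i})\rvert$.

Let $\mathrm{viol}(x)$ be the sum of all violations. We call $x$ a *solution* if $\mathrm{viol}(x)=0$, and we set

$$
\mathrm{val}(x)=\tfrac13\,\mathbb E[x_{\rm root}]-\mathrm{viol}(x).
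$$

The size of a system does not count the descriptions of its exclusion sets.

### 3.2 Reduction to Cube Systems

The next definition captures what we need from the interactive proof for PSPACE.

**Definition 3 (Chain).** Let $\mathbb F$ be a field of characteristic two with $6T\le|\mathbb F|\le12T$. A *chain* is a sequence of polynomials $P_0,\dots,P_T$ over $\mathbb F$ in $s$ variables, of degree at most three in each variable, such that $P_T$ is the constant $0$ or $1$. Moreover, each step $k\ge1$ has an index $j_k$ and a *rule* $\Psi_k$ satisfying

$$
P_k(r)=\Psi_k(h_{k,r},r)\qquad\forall r\in\mathbb F^s.
$$

Here $h_{k,r}$ is the univariate polynomial obtained from $P_{k-1}$ by fixing all coordinates except $j_k$ as in $r$, and $\Psi_k$ reads at most three coordinates of its second argument.

**Lemma 1.** *The rules of a chain determine, in polynomial time, a cube system of size $\mathrm{poly}(s,T)$ without gates. Each of its exclusion sets is the whole cube or has the form $\{r:P_0(r)\ne\alpha\}$. If $P_T=1$, the system has a $\{0,1\}$-valued solution with $x_{\rm root}\equiv1$. If $P_T=0$, every assignment has $\mathrm{val}(x)\le0$.*

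Intuitively, an assignment describes a prover who sends messages with arbitrary non-negative weights. The invariances prevent him from looking at the next challenge.

### 3.3 A Normal Form for Cube Systems

Each direction of the cube will be the type of one agent, whose incentives can enforce only one constraint. A *gate system* is a cube system with only exclusions and gates, and with exactly one gate in each direction. An assignment is *sorted* if $1\ge x_u\ge x_v\ge x_w$ pointwise for each gate $(u,v,w,i)$, and all other variables are also at most $1$.

**Lemma 2.** *A cube system without gates can be transformed in polynomial time into a gate system and a polynomially bounded integer $\Lambda$ such that:*

1. *a $\{0,1\}$-valued solution with $x_{\rm root}\equiv1$ yields a sorted solution with $x_{\rm root}\equiv1/\Lambda$;*
2. *if $\mathrm{val}\le0$ for all assignments of the old system, the same holds for the new one;*
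3. *the new exclusion sets are half-cubes, together with the preimages of the old ones under a fixed linear map.*

## 4 Inapproximability Results

In this section, we show that the incentives of independent agents can enforce any gate system. The proofs are in Appendix B.

**Lemma 3.** *Every gate system yields a supermodular instance with polynomially many agents, and a number $\mu\ge1/\mathrm{poly}$, such that:*

1. *every DSIC menu $\Gamma$ satisfies $U(\Gamma)\le\mu\,\mathrm{val}(x^\Gamma)$, where $x^\Gamma$ is an assignment made of recommendation probabilities of $\Gamma$;*
2. *every sorted solution $x$ yields a DSIC menu with utility $\mu\,\mathrm{val}(x)$.*

*Each agent has at most four types, four actions, and ten outcomes, and costs do not depend on types. If every exclusion set is a half-cube or the whole cube, the instance is quadratic and computable in polynomial time.*

The idea is to give each agent two ordinary types, which form a bit of the cube, and two rare *impostor* types. An impostor sometimes produces the outcomes of ordinary types by luck, and limited liability protects him when he does not. His rent is therefore at least a multiple of the larger of two recommendation probabilities, taken at neighboring profiles. Since $2\max\{\xi,\xi'\}=\xi+\xi'+|\xi-\xi'|$, this rent penalizes any difference between them.

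Combining the three lemmas gives our main result.

**Theorem 1.** *For some constant $c$, it is PSPACE-hard to distinguish quadratic instances with $\mathrm{OPT}=0$ from those with $\mathrm{OPT}\ge|I|^{-c}$. This holds even if each agent has at most four types, four actions, and ten outcomes, costs do not depend on types, and all numbers are ratios of polynomially bounded integers.*

Thus, estimating $\mathrm{OPT}$ within any factor is PSPACE-hard. One might still hope to run a good menu without knowing its value, perhaps after long preprocessing. The next result rules this out.

**Corollary 1.** *Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no algorithm runs, on every quadratic instance, a DSIC menu with utility at least*

- *$\mathrm{OPT}/\mathrm{poly}(|I|)$ in polynomial time, or*
- *$\mathrm{OPT}-\epsilon$ in time $\mathrm{poly}(|I|,1/\epsilon)$.*

*Unless $\mathrm{PSPACE}=\mathrm{MA}$, the same holds for randomized circuits of these sizes, even if they are chosen separately for each instance.*

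When the reward is accessed only through queries $g(\omega)$ at tuples of outcomes, no complexity assumption is needed.

**Theorem 2.** *For every $s$, there is a family of supermodular instances with $\mathrm{poly}(s)$ agents, differing only in $g$, on which distinguishing $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1/\mathrm{poly}(s)$ with probability above $1/2$ requires $2^s$ queries to $g$. Running a DSIC menu with utility at least $\mathrm{OPT}/\mathrm{poly}(s)$ requires $2^s/\mathrm{poly}(s)$ queries.*

Finally, call a menu *Bayesian incentive compatible* if recommendations are best responses and (1) holds in expectation over $\theta_{-i}$.

**Proposition 1.** *There are quadratic instances with $\mathrm{OPT}=0$ in which a Bayesian incentive compatible menu has positive utility.*

## 5 An Approximation Scheme in Polynomial Space

In this section, we match Theorem 1. As in [7], we assume that $R_{\theta,a}$ can be computed in polynomial time, which is true of quadratic instances. The proofs are in Appendix C.

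Let $\Delta\ge1$ be such that, on tuples of outcomes, $g$ is a sum of non-negative terms that each depend on at most $\Delta$ agents. One can always take $\Delta=n$, and quadratic instances have $\Delta=2$.

**Theorem 3.** *For supermodular instances with efficiently computable expected rewards, and any $\epsilon\in(0,1)$, there is a DSIC menu with utility at least $\mathrm{OPT}-\epsilon$ whose entry $\gamma^\theta$ can be computed deterministically from $\theta$ in space $\mathrm{poly}(|I|,1/\epsilon)$ and time*

$$
|I|^{O(\log(1+\Delta)/\epsilon^2)}.
$$

The algorithm alternates between two steps. At each type profile, a no-regret learner divides the reward among the agents. Then, for each agent and each report of the others, the algorithm solves the resulting single-agent problem. A round passes information only between neighboring profiles, so one entry of the final menu can be found by a recursion of small depth.

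**Corollary 2.** *Given such an instance, a threshold $v$, and $1/\epsilon$ in unary, distinguishing $\mathrm{OPT}\le v$ from $\mathrm{OPT}\ge v+\epsilon$ is PSPACE-complete. It remains so for quadratic instances.*

## References

1. S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM TOCT*, 2009.
2. A. Bhalgat, S. Gollapudi, and K. Munagala. Optimal auctions via the multiplicative weight method. *EC*, 2013.
3. M. Bollini, M. Castiglioni, and A. Marchesi. Matching tasks to agents: Mechanism design for multi-agent contracts. arXiv:2610.31002, 2026.
4. F. Cacciamani, M. Bernasconi, M. Castiglioni, and N. Gatti. Multi-agent contract design beyond binary actions. *EC*, 2024.
5. Y. Cai, C. Daskalakis, and S. M. Weinberg. Optimal multi-dimensional mechanism design: Reducing revenue to welfare maximization. *FOCS*, 2012.
6. M. Castiglioni, A. Marchesi, and N. Gatti. Designing menus of contracts efficiently: The power of randomization. *EC*, 2022.
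7. M. Castiglioni, A. Marchesi, and N. Gatti. Multi-agent contract design: How to commission multiple agents with individual outcomes. *EC*, 2023. arXiv:2301.13654.
8. S. Chawla, N. Immorlica, and B. Lucier. On the limits of black-box reductions in mechanism design. *STOC*, 2012.
9. V. Conitzer and T. Sandholm. Complexity of mechanism design. *UAI*, 2002.
10. C. Daskalakis, A. Deckelbaum, and C. Tzamos. The complexity of optimal mechanism design. *SODA*, 2014.
11. R. Deo-Campo Vuong, S. Dughmi, N. Patel, and A. Prasad. On supermodular contracts and dense subgraphs. *SODA*, 2024.
12. T. Ezra, M. Feldman, M. Molina, and M. Schlesinger. Sources of complexity in multi-agent combinatorial contracts. arXiv:2611.41397, 2026.
13. J. Gan, M. Han, J. Wu, and H. Xu. Optimal coordination in generalized principal-agent problems: A revisit and extensions. arXiv:2209.01146, 2022.
14. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
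15. T. Ito. Polynomial-space approximation of no-signaling provers. *ICALP*, 2010.
16. T. Ito, H. Kobayashi, and K. Matsumoto. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. *CCC*, 2009.
17. A. Juma, V. Kabanets, C. Rackoff, and A. Shpilka. The black-box query complexity of polynomial summation. *Computational Complexity*, 2009.
18. B. Liu, Z. Liu, and Z. Wang. Optimal multi-item auctions with i.i.d. values. arXiv:2610.11051, 2026.
19. P. Loiseau, S. Mauras, and M. Xu. Complexity of auctions with interdependence. arXiv:2603.18668, 2026.
20. C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.
21. M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *TCS*, 2007.
22. S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.
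23. A. Shamir. IP = PSPACE. *JACM*, 1992.
24. A. Shen. IP = PSPACE: Simplified proof. *JACM*, 1992.
25. A. C.-C. Yao. Dominant-strategy versus Bayesian multi-item auctions: Maximum revenue determination and comparison. *EC*, 2017.

## A Proofs Omitted from Section 3

### Proof of Lemma 1

**Construction.** Identify $\mathbb F^s$ with a Boolean cube by writing field elements in binary. There is a variable $x_{k,\alpha}$ for each $0\le k\le T$ and $\alpha\in\mathbb F$. There is a variable $y_{k,h}$ for each $1\le k\le T$ and each univariate polynomial $h$ of degree at most three. The root is $x_{T,1}$.

For every $k\ge1$ and $\alpha$, we require

$$
x_{k,\alpha}(r)=\sum_{h:\,\Psi_k(h,r)=\alpha}y_{k,h}(r),\tag{2}
$$

$$
x_{k-1,\alpha}(r)=\sum_{h:\,h(r_{j_k})=\alpha}y_{k,h}(r).\tag{3}
$$

Each range of summation depends on at most three field coordinates of $r$. Hence each requirement consists of at most $|\mathbb F|^3$ equations whose guards partition the cube.

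We also require each $y_{k,h}$ to be invariant in every bit of coordinate $j_k$. Finally, we exclude $x_{0,\alpha}$ on $\{P_0\ne\alpha\}$, and we exclude $x_{T,\alpha}$ everywhere for $\alpha\ne1$.

**Completeness.** If $P_T=1$, set $x_{k,\alpha}(r)=\mathbf 1\{P_k(r)=\alpha\}$ and $y_{k,h}(r)=\mathbf 1\{h=h_{k,r}\}$. This is a solution, because $h_{k,r}$ does not depend on $r_{j_k}$.

**Soundness.** Let $P_T=0$ and fix an assignment. Write $\rho=\mathbb E[x_{\rm root}]$, let $\nu$ be the total violation, and define

$$
W_k=\mathbb E\sum_{\alpha\ne P_k(r)}x_{k,\alpha}(r),\qquad Y_k=\mathbb E\sum_hy_{k,h}(r).
$$

Thus $W_k$ is the weight of false claims about $P_k$. We have $W_T\ge\rho$, and $W_0$ equals the total violation of the exclusions on the variables $x_{0,\alpha}$. Summing (2) and (3) over $\alpha$, and telescoping down from step $T$, gives $Y_k\le\rho+\nu$ for all $k$.

Fix $k$ and let $j=j_k$. Let $\nu_k',\nu_k'',\nu_k'''$ be the total violations at this step of (2), of (3), and of the invariances. Since $\Psi_k(h_{k,r},r)=P_k(r)$ and $h_{k,r}(r_j)=P_{k-1}(r)$,

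$$
W_k\le\nu_k'+\mathbb E\sum_{h\ne h_{k,r}}y_{k,h}(r),\qquad W_{k-1}\ge\mathbb E\sum_{h:\,h(r_j)\ne h_{k,r}(r_j)}y_{k,h}(r)-\nu_k''.
$$

The two sums differ by the weight of the polynomials $h\ne h_{k,r}$ that agree with $h_{k,r}$ at $r_j$.

To bound this weight, let $\bar y_{k,h}$ be the average of $y_{k,h}$ over coordinate $j$. Resampling the bits of that coordinate one at a time, the triangle inequality gives $\sum_h\mathbb E|y_{k,h}-\bar y_{k,h}|\le\nu_k'''$. Neither $\bar y_{k,h}$ nor $h_{k,r}$ depends on $r_j$, and two distinct polynomials of degree at most three agree on at most three points. So the expected weight in question is at most $\nu_k'''+3Y_k/|\mathbb F|$. Therefore

$$
W_k\le W_{k-1}+\nu_k'+\nu_k''+\nu_k'''+\frac{\rho+\nu}{2T}.
$$

Summing over $k$ gives $\rho\le\nu+(\rho+\nu)/2$, that is, $\rho\le3\nu$. ∎

### Proof of Lemma 2

We proceed in four steps. For each step, we describe how solutions extend *forward*. We also map every assignment *back* to one with the same expected root and no larger total violation, which proves item 2. Item 3 is immediate from the construction.

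**Step 1: removing guards.** Consider an equation whose guard is a conjunction of literals. For each literal $l$, add slack variables $\sigma_l,\sigma_l'$, both excluded on the half-cube where $l$ holds. Replace the equation by the unguarded equation

$$
\sum_{v\in J}x_v+\sum_l\sigma_l=\sum_{v\in J'}x_v+\sum_l\sigma_l'.
$$

Forward, at a point outside the guard, the slacks of the first false literal absorb the difference. Back, we drop the slacks. At a point of the guard, the old discrepancy is at most the new one plus the sum of the slacks, and all slacks are excluded there.

**Step 2: separating directions.** Replace each direction $j$ by $m_j\ge2$ new directions, enough to give each invariance in direction $j$ its own. Denote the new points by $\theta$, and set

$$
r_j(\theta)=\theta_{j,1}\oplus\dots\oplus\theta_{j,m_j}.
$$

Keep the equations, and pull the original exclusions back along $r(\cdot)$.

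It remains to treat a slack $\sigma$ excluded on $\{r_j=b\}$. Add variables $\pi_{l,\beta}$ for $0\le l\le m_j$ and $\beta\in\{0,1\}$. Replace the exclusion by the equations $\pi_{0,1}=0$ and $\sigma=\pi_{m_j,1-b}$, together with

$$
\pi_{l,\beta}=\pi_{l-1,\beta\oplus b'}\quad\text{guarded by }\theta_{j,l}=b',\qquad\text{for all }l\ge1,\ \beta,\ b'.
$$

Forward, compose the solution with $r(\cdot)$ and set $\pi_{l,\beta}=\sigma\cdot\mathbf 1\{\theta_{j,1}\oplus\dots\oplus\theta_{j,l}=\beta\}$.

Back, take conditional expectations given $r(\theta)$. If $r_j(\theta)=b$, the variables $\pi_{l,\beta_l}$ with $\beta_l=1\oplus\theta_{j,1}\oplus\dots\oplus\theta_{j,l}$ link $0$ to $\sigma$ through equations whose guards contain $\theta$. Thus $\sigma(\theta)$ is at most the sum of their discrepancies, which bounds the violation of the replaced exclusion. For all other constraints, apply Jensen's inequality. For invariances, note that flipping $\theta_{j,l}$ maps the fiber of $r$ bijectively onto the fiber of $r^{\oplus j}$.

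**Step 3.** Repeat Step 1. Now all equations are unguarded, and each direction has at most one invariance. The forward solution is bounded by a polynomially bounded integer $B$.

**Step 4: introducing gates.** Add a variable $z$ with forward value $B$. Below, a *fresh* direction is a new one that is used by a single gate.

- For an equation, append the root to both lists so that neither is empty. For each list $v_1,\dots,v_m$, add new variables $u_1,\dots,u_m$, set $u_0=z$, and add gates $(u_l,u_{l-1},v_l)$ in fresh directions. The two lists share their last new variable.
- For an invariance $(v,i)$, add a variable $u$ and two copies of the gate $(u,z,v)$, one in a fresh direction and one in direction $i$.
- In each direction still without a gate, add the gate $(z,z,o)$, where $o$ is a new variable with forward value zero.

Then delete all equations and invariances.

Forward, no variable depends on fresh directions, and each $u$ or $u_l$ equals $B$ plus the corresponding partial sum. Every gate holds, and its three variables are in non-increasing order. Dividing by a polynomial upper bound $\Lambda$ on all values proves item 1.

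Back, average over the fresh directions. By Jensen's inequality, the violation of a gate $(u,v,w)$ in a fresh direction bounds $\mathbb E|x_u-x_v-x_w|$ for the averaged assignment. The violations of the other constraints do not increase under averaging. By the triangle inequality, each deleted constraint has violation at most the total violation of the gates that replaced it. ∎

## B Proofs Omitted from Section 4

### Proof of Lemma 3

**Construction.** Write the gate in direction $i\in[D]$ as $(v_{i,1},v_{i,2},v_{i,3},i)$. Set

$$
\kappa=6D+\text{(number of exclusions)},\qquad M=3D+|V|,\qquad C=6\kappa M.
$$

We rescale rewards and costs at the end. There are three kinds of agents.

- The *manager* has one type and actions $0,1$, of costs $0,CD$. His outcome $e_0$ equals his action.
- Each variable $v$ has a *wire agent* with one type and actions $0,1$, of costs $0,\kappa$. His outcome $e_v$ equals his action.
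- Each direction $i$ has a *gate agent* with actions $a\in\{0,1,2,3\}$, of cost $\kappa a$. His outcome is a vector $(t_{i,1},t_{i,2},t_{i,3},\phi_{i,0},\phi_{i,1},\zeta_i)\in\{0,1\}^6$.

Scalar outcomes can be padded with zeros to lie in $\mathbb R^6_+$. For a gate agent, let $\omega(b,a)$ be the outcome with $t_{i,k}=\mathbf 1\{a\ge k\}$, $\phi_{i,b}=1$, and $\phi_{i,1-b}=\zeta_i=0$. Let $\bot_b=(0,0,0,0,0,b)$. For each $b\in\{0,1\}$, a gate agent has two types.

- The *ordinary* type $b$ has probability $D/(2D+2)$. His action $a$ produces $\omega(b,a)$ with certainty.
- The *impostor* $b^*$ has probability $1/(2D+2)$. Whatever his action, he produces $\omega(b,1)$ with probability $2D/\kappa$, $\omega(1-b,3)$ with probability $2D/(3\kappa)$, and $\bot_b$ otherwise.

The outcome $\bot_b$ has probability at least $1/2$, and FOSD holds for all types. The profiles without impostors form the cube $\{0,1\}^D$. They are equally likely, and their total probability is $\pi=(D/(D+1))^D\ge1/e$.

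For a half-cube $Z=\{\theta_i=b\}$, let $\chi_Z=\phi_{i,1-b}$. For any other exclusion set, let

$$
\chi_Z=\sum_{\theta\notin Z}\prod_i\phi_{i,\theta_i},\tag{4}
$$

which is zero if $Z$ is the whole cube. Either formula is at most $1$ on tuples of outcomes, and equals $\mathbf 1\{\theta\notin Z\}$ at a profile $\theta$ without impostors. Define

$$
\begin{aligned}
Q&=\sum_{i,k}2\,t_{i,k}\,e_{v_{i,k}}+\sum_{(v,Z)}e_v\,\chi_Z,\\
L&=\tfrac13e_{\rm root}+\sum_i(t_{i,1}-t_{i,2}+t_{i,3})-\sum_{i,k}(t_{i,k}+e_{v_{i,k}})-\sum_{(v,Z)}e_v,\\
S&=\sum_{i,k}t_{i,k}+\sum_{v\in V}e_v,\\
g&=Q+e_0\Big(L+\kappa S+C\sum_i(\phi_{i,0}+\phi_{i,1})\Big),
\end{aligned}
$$

where $(v,Z)$ ranges over the exclusions. The linear form $L+\kappa S$ has coefficients in $[0,2\kappa]$. Hence $g$ has non-negative coefficients, and it is quadratic in the stated case. Moreover, $Q\le\kappa\sum_{v\in V}e_v\le\kappa M$ on tuples of outcomes.

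**Surplus.** The *surplus* of a type and action profile is its expected reward minus its total cost. The principal's utility is the expected surplus minus the agents' expected utilities.

If some agent is an impostor, the surplus is at most zero. Indeed, if the manager is idle, the reward is $Q$, which is at most the cost of the wire agents. If he works, the expected reward is at most $3\kappa M+C(D-\frac12)=CD$, which is his cost.

If no agent is an impostor, the surplus is $Q+L$ when the manager works, and $Q-\kappa S\le Q+L$ when he does not. At such a profile $\theta$,

$$
Q+L=\tfrac13e_{\rm root}+\sum_i\mathbf 1\{a_i\in\{1,3\}\}-\sum_{i,k}|t_{i,k}-e_{v_{i,k}}|-\sum_{(v,Z)}e_v\mathbf 1\{\theta\in Z\}.\tag{5}
$$

**Soundness.** Fix a DSIC menu $\Gamma$. For $\theta\in\{0,1\}^D$, let $x^\Gamma_v(\theta)$ be the probability that wire agent $v$ is told to work. Let $\xi_{i,a}(\theta)$ be the probability that gate agent $i$ is told to play $a$.

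A contract under which ordinary type $b$ is willing to play $a$ pays at least $\kappa a$ on $\omega(b,a)$. Let $\theta_i=b$, and consider the impostor $b^*$ facing reports $\theta_{-i}$. By reporting $b$ and playing the null action, he earns at least $2D\,\xi_{i,1}(\theta)$. By reporting $1-b$, he earns at least $2D\,\xi_{i,3}(\theta^{\oplus i})$. By (1), his utility is at least the larger of the two.

The profile $(b^*,\theta_{-i})$ is $1/D$ times as likely as $\theta$, and all other utilities are non-negative. Thus the agents' total expected utility is at least

$$
\pi\sum_i\mathbb E\big[2\max\{\xi_{i,1}(\theta),\xi_{i,3}(\theta^{\oplus i})\}\big]=\pi\sum_i\mathbb E\big[\xi_{i,1}(\theta)+\xi_{i,3}(\theta)+|\xi_{i,1}(\theta)-\xi_{i,3}(\theta^{\oplus i})|\big],\tag{6}
$$

where $\theta$ is uniform on the cube. The expected surplus is at most $\pi$ times the expectation of (5). Subtracting (6) gives

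$$
\frac{U(\Gamma)}{\pi}\le\frac{\mathbb E[x^\Gamma_{\rm root}]}3-\sum_{(v,Z)}\mathbb E[\mathbf 1_Zx^\Gamma_v]-\sum_i\Big(\mathbb E|\xi_{i,1}(\theta)-\xi_{i,3}(\theta^{\oplus i})|+\sum_k\mathbb E|t_{i,k}-e_{v_{i,k}}|\Big).
$$

Now $\xi_{i,1}(\theta)=\mathbb E[t_{i,1}-t_{i,2}\mid\theta]$ and $\xi_{i,3}(\theta)=\mathbb E[t_{i,3}\mid\theta]$. By the triangle inequality, the $i$-th term in parentheses is at least the violation of gate $i$ under $x^\Gamma$. Hence $U(\Gamma)\le\pi\,\mathrm{val}(x^\Gamma)$.

**Completeness.** Given a sorted solution $x$, define a menu as follows.

- If the report $\theta$ has no impostor, draw $\tau$ uniformly from $(0,1]$. The manager works. Wire agent $v$ works if and only if $\tau\le x_v(\theta)$. Gate agent $i$ plays $|\{k:\tau\le x_{v_{i,k}}(\theta)\}|$. Each agent is paid his cost on the outcome that his reported type produces under the recommended action, and zero on all other outcomes.
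- If exactly one agent $i$ reports an impostor type $b^*$, everyone is told to play the null action. Only agent $i$ is paid, and only on $\bot_b$. The amount is such that type $b^*$ receives $2D\,\xi_{i,3}(1-b,\theta_{-i})$ in expectation.
- If several impostors are reported, everyone is told to play the null action and nobody is paid.

All recommendations are best responses for the reported types. Since $x$ is sorted, $t_{i,k}=e_{v_{i,k}}$ always holds in the first case. Since $x$ satisfies the gates, $\xi_{i,1}(\theta)=\xi_{i,3}(\theta^{\oplus i})$.

We check (1) for gate agent $i$. If another agent reports an impostor type, agent $i$ is never paid. Otherwise, an ordinary type earns zero when truthful, and after a false report he cannot produce any paid outcome. The impostor $b^*$ earns the same amount from the reports $b^*$, $b$, and $1-b$, and zero from $(1-b)^*$. So the menu is DSIC.

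The surplus is zero at profiles with impostors, the last two sums in (5) vanish, and the agents' total expected utility equals (6). Hence the principal's utility is $\pi\,\mathbb E[x_{\rm root}]/3=\pi\,\mathrm{val}(x)$.

Finally, all rewards and costs are at most $2CD$. Dividing them by $2CD$ proves the lemma with $\mu=\pi/(2CD)$. ∎

### Proof of Theorem 1

We reduce from the PSPACE-complete problem of deciding a quantified Boolean formula whose matrix is a conjunction of clauses with at most three literals. We may assume that each variable occurs at most three times. To ensure this, replace its occurrences by new variables, quantify these existentially and innermost, and link them to the original by a cycle of implications.

Let the variables be $X_1,\dots,X_s$, from outermost to innermost. We build a chain as in [24], starting from $P_0=1$. The chain has one step per clause and $s(s+1)$ further steps.

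First, multiply by the clause polynomials one at a time. A clause has polynomial $K=1-\prod_l(1-l)$, where its literals $l$ are written as $X_j$ or $1-X_j$. The rule is $\Psi(h,r)=K(r)\,h(r_j)$, for any variable $X_j$ of the clause.

Then, for $i=s,\dots,1$, do the following.

1. Linearize each variable $X_j$ in turn, with the rule $(1-r_j)h(0)+r_jh(1)$.
2. Eliminate $X_i$, with the rule $h(0)h(1)$ if it is universal and $1-(1-h(0))(1-h(1))$ if it is existential.

The product of the clauses has degree at most three in each variable. Linearization increases no degree and preserves values on Boolean points. Elimination is applied to a multilinear polynomial, so it gives degrees at most two. Hence this is a chain, and $P_T$ is the truth value of the formula.

Since $P_0=1$, every exclusion set in Lemma 1 is the whole cube or is empty, and we drop the empty ones. Lemmas 2 and 3 then give a quadratic instance with the stated properties. If the formula is false, $\mathrm{OPT}=0$. If it is true, $\mathrm{OPT}\ge\mu/(3\Lambda)$. ∎

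### Proof of Corollary 1

Consider the instances of Theorem 1. Any sampler of contracts, incentive compatible or not, defines an assignment $x$ through the probabilities with which wire agents are told to work.

The quantity $\mathrm{val}(x)$ is a sum of polynomially many expectations over uniform $\theta$. Each is the expectation of a Lipschitz function of at most three of these probabilities. By sampling $\theta$ and calling the sampler repeatedly at $\theta$ and its neighbors, we can estimate $\mathrm{val}(x)$ to any inverse-polynomial accuracy with polynomially many calls.

If the formula is false, every sampler has $\mathrm{val}(x)\le0$. If it is true, a menu with either guarantee has $\mathrm{val}(x)\ge U(\Gamma)/\mu\ge1/\mathrm{poly}$, where for the additive guarantee we take $\epsilon=\mu/(6\Lambda)$. So an algorithm that runs such a menu puts PSPACE in BPP. If small circuits exist, a prover can send one and the verifier can estimate its value, which puts PSPACE in MA. ∎

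### Proof of Theorem 2

Let $P_0$ have degree at most two in each of $s$ variables, and suppose that its sum over $\{0,1\}^s$ is $\beta\in\{0,1\}$. The rules $\Psi_k(h,r)=h(0)+h(1)$, with $j_k=k$, form a chain with $T=s$ and $P_T=\beta$.

Apply Lemmas 1–3, using formula (4) for all exclusions that depend on $P_0$. Then $\mathrm{OPT}=0$ if $\beta=0$, and $\mathrm{OPT}\ge1/\mathrm{poly}(s)$ if $\beta=1$. Only $g$ depends on $P_0$. A query to $g$ can be answered with at most one evaluation of $P_0$, because at most one product $\prod_i\phi_{i,\theta_i}$ is non-zero on a tuple of outcomes.

Let $Y\subseteq\mathbb F^s$ have fewer than $2^s$ points. By counting dimensions, some non-zero multilinear polynomial $m$ vanishes on $Y$. Choose a Boolean point $b$ with $m(b)\ne0$, and let $\delta_b$ be the multilinear polynomial that indicates $b$ on the Boolean cube. The polynomial $m\,\delta_b/m(b)$ has degree at most two in each variable, vanishes on $Y$, and has sum $1$. Adding it is a bijection from the polynomials with $\beta=0$ to those with $\beta=1$, and it preserves all values on $Y$.

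Draw $P_0$ uniformly given $\beta$. In a decision tree with fewer than $2^s$ queries, every leaf then has the same probability under both values of $\beta$. This proves the first claim. The second follows because the estimator in the proof of Corollary 1 finds $\beta$ from polynomially many runs of the menu and evaluations of $P_0$. ∎

### Proof of Proposition 1

Apply the reduction of Theorem 1 to a false formula whose outermost quantifier is existential, so that $\mathrm{OPT}=0$.

In the system of Lemma 1, use the assignment from the completeness proof for all steps $k<T$. At step $T$ and point $r$, put weight one on a polynomial $h$ such that $h(r_1)=P_{T-1}(r)$ and $h(b)=1$ for some $b\in\{0,1\}\setminus\{r_1\}$. Then $\Psi_T(h,r)=1$. With $x_{T,\alpha}\equiv\mathbf 1\{\alpha=1\}$, all equations and exclusions hold, and only invariances can fail.

The forward maps of Lemma 2 turn this into a sorted assignment. It satisfies every constraint, except possibly the gates $(u,z,v,i)$ placed in the direction of an invariance. For these, $x_u-x_z=x_v$, and $x_v$ is a function of $r(\theta)$. Since every $m_j\ge2$, the vector $r(\theta)$ is independent of the single bit $\theta_i$.

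Therefore the menu from the completeness part of Lemma 3 satisfies, for all $i$ and $b$,

$$
\mathbb E[\xi_{i,1}\mid\theta_i=b]=\mathbb E[\xi_{i,3}\mid\theta_i=1-b].
$$

The incentive check given there now holds in expectation over $\theta_{-i}$. The agents' expected utility still cancels the second term of (5), so the principal's utility is $\mu/(3\Lambda)>0$. ∎

## C Proofs Omitted from Section 5

### Proof of Theorem 3

**Dividing the reward.** For each agent and type, number the actions $0,\dots,|A_i|-1$ in FOSD order. By Strassen's theorem, stochastically ordered distributions on a finite partially ordered set can be coupled so that the realizations are ordered. Couple each agent's outcomes in this way, independently across agents. For every realization, the reward is increasing and supermodular in $a$, and hence so is $R_{\theta,a}$ (see also [7]).

Let $E=\{(i,k):1\le k<|A_i|\}$, which we may assume is non-empty. A distribution over action profiles has a *tail vector* $t\in[0,1]^E$, where $t_{i,k}=\Pr[a_i\ge k]$.

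Fix $\theta$. Let $\bar w_{i,k}$ be the increase in $R_{\theta,\cdot}$ when agent $i$ moves from action $k-1$ to $k$ while all others play their highest actions. Each non-negative term of $g$ contributes to these increases for at most $\Delta$ agents, so $\sum_{e\in E}\bar w_e\le\Delta$. Define

$$
\mathcal W_\theta=\Big\{w:\ 0\le w\le\bar w,\ \ \|w\|_1\le1,\ \ R_{\theta,0}+\sum_i\sum_{k\le a_i}w_{i,k}\ge R_{\theta,a}\ \ \forall a\Big\}.
$$

We use two standard properties of this polytope.

**(a)** A distribution with tail vector $t$ has expected reward at most $R_{\theta,0}+w\cdot t$ for every $w\in\mathcal W_\theta$. This follows by averaging the defining inequalities.

**(b)** The *comonotone* distribution, which draws $\tau$ uniformly from $(0,1]$ and sets $a_i=|\{k:\tau\le t_{i,k}\}|$, has expected reward $R_{\theta,0}+w\cdot t$ for some $w\in\mathcal W_\theta$.

To prove (b), sort $E$ by decreasing $t$, breaking ties by increasing $k$. Raise the actions one step at a time in this order, and let $w$ record the increases in reward. The formula for the expected reward follows by telescoping. Monotonicity gives $w\ge0$ and $\|w\|_1\le1$, and supermodularity gives $w\le\bar w$. Finally, for any $a$, perform only the steps with $k\le a_i$, in the same order. By supermodularity, each gains at most $w_{i,k}$, which gives the last constraint.

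**The single-agent problem.** We recall the linear program of [6, 7, 13]. Fix an agent and drop his index. For each type $\vartheta$, consider the actions $a$ that are a best response to some payment vector. For each such pair, introduce $\xi_{\vartheta,a}\ge0$ and $y_{\vartheta,a}\in\mathbb R_+^\Omega$. Require $\sum_a\xi_{\vartheta,a}=1$ and, for all $\vartheta,\vartheta'$,

$$
\sum_a\big(F_{\vartheta,a}\cdot y_{\vartheta,a}-\xi_{\vartheta,a}c_{\vartheta,a}\big)\ge\sum_a\max_{a'}\big(F_{\vartheta,a'}\cdot y_{\vartheta',a}-\xi_{\vartheta',a}c_{\vartheta,a'}\big).\tag{7}
$$

With the other reports fixed, any DSIC menu gives a feasible point. Let $\xi_{\vartheta,a}$ be the probability of recommendation $a$, and let $y_{\vartheta,a}$ be the expectation of the payment vector times the indicator of that recommendation. Then (7) follows from (1) by convexity of the maximum.

Conversely, call a feasible point *positive* if all its $\xi_{\vartheta,a}$ are positive. For such a point, recommending $a$ with probability $\xi_{\vartheta,a}$ and paying $y_{\vartheta,a}/\xi_{\vartheta,a}$ satisfies (1).

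A positive point can be found in polynomial time. Compute one inducing payment vector for each pair $(\vartheta,a)$, and draw one pair uniformly, regardless of the report. Offer its payment vector, and recommend $a$ if the report is $\vartheta$ and any best response otherwise. Mixing this point, with exponentially small weight, into an optimal solution of the program gives a positive point with arbitrarily small loss.

**The algorithm.** Let $\eta=\epsilon/12$ and $T=\lceil144\ln(1+\Delta)/\epsilon^2\rceil$. At each profile, define

$$
u_e=\frac{\bar w_e}{\Delta}+\frac1{|E|},\qquad\psi_\theta(w)=\sum_{e\in E}(w_e+u_e)\ln\Big(1+\frac{w_e}{u_e}\Big).
$$

Round $s=1,\dots,T$ has two steps, both carried out by fixed deterministic procedures.

1. For every $\theta$, let $w^s(\theta)$ minimize $\eta\,w\cdot\sum_{s'<s}t^{s'}(\theta)+\psi_\theta(w)$ over $\mathcal W_\theta$. Compute a vector $\tilde w^s(\theta)$, on a fixed inverse-polynomial grid, within $\ell_1$-distance $\epsilon/4$ of it.
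2. For every $i$ and $\theta_{-i}$, find a positive feasible point that maximizes, up to $\epsilon/(4n)$,
$$
\sum_{\vartheta}\lambda_i(\vartheta)\sum_a\Big(\xi_{\vartheta,a}\sum_{k\le a}\tilde w^s_{i,k}(\vartheta,\theta_{-i})-F_{i,\vartheta,a}\cdot y_{\vartheta,a}\Big).
$$
Let $t^s(\theta)$ and $P^s(\theta)$ be the resulting tail vector and total expected payment at $\theta$.

For each $(i,\theta_{-i})$, average the $T$ points. The average is feasible and positive. At each profile, couple the agents' recommendations comonotonically and attach the corresponding payment vectors. Call this menu $\Gamma$. It is DSIC, because (1) depends only on the distribution of agent $i$'s own payment vector and recommendation.

**Bounding the utility.** On $\mathcal W_\theta$ we have $\sum_e(w_e+u_e)\le3$ and $w_e/u_e\le\Delta$, so $0\le\psi_\theta\le3\ln(1+\Delta)$. The Hessian of $\psi_\theta$ is diagonal, with entries $1/(w_e+u_e)$. By the Cauchy–Schwarz inequality, $\psi_\theta$ is $\frac13$-strongly convex in the $\ell_1$ norm.

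Follow-the-regularized-leader, with $1$-Lipschitz losses and a $\sigma$-strongly convex regularizer of range $H$, has regret at most $H+T/\sigma$ [22, Theorem 2.11]. Apply this with the regularizer $\psi_\theta/\eta$. For every $\theta$ and $w\in\mathcal W_\theta$,

$$
\frac1T\sum_s\big(w^s(\theta)-w\big)\cdot t^s(\theta)\le\frac{3\ln(1+\Delta)}{\eta T}+3\eta\le\frac\epsilon2.
$$

Together with (b), this gives

$$
U(\Gamma)\ge\frac1T\sum_s\mathbb E_\theta\big[R_{\theta,0}+w^s\cdot t^s-P^s\big]-\frac\epsilon2.\tag{8}
$$

Let $\Gamma^*$ be any DSIC menu, with tail vectors $t^*$ and total expected payments $P^*$. Its restriction to each $(i,\theta_{-i})$ is a feasible point of the program in step 2. Averaging over $\theta_{-i}$ and summing over $i$,

$$
\mathbb E_\theta[\tilde w^s\cdot t^s-P^s]\ge\mathbb E_\theta[\tilde w^s\cdot t^*-P^*]-\frac\epsilon4.
$$

Replacing $\tilde w^s$ by $w^s$ costs at most a further $\epsilon/4$, since $\|t^s-t^*\|_\infty\le1$. By (a), each expectation in (8) is then at least $U(\Gamma^*)-\epsilon/2$. Hence $U(\Gamma)\ge\mathrm{OPT}-\epsilon$.

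**Bounding time and space.** Separation over $\mathcal W_\theta$ amounts to maximizing a supermodular function on a product of chains, which takes polynomial time [7, 14]. So does linear optimization over $\mathcal W_\theta$, by the ellipsoid method [14]. The objective in step 1 is strongly convex and its Hessian is bounded by $|E|$. Thus the Frank–Wolfe method finds $\tilde w^s(\theta)$ in time $\mathrm{poly}(|I|,1/\epsilon)$. Rounding to the grid keeps bit lengths from growing across rounds.

To compute the first $s$ rounds at $\theta$, it suffices to know the first $s-1$ rounds at the profiles that differ from $\theta$ in at most one coordinate. There are at most $n\max_i|\Theta_i|$ of these. A depth-first recursion therefore has depth $T$ and polynomial branching, and it uses polynomial space per level. It returns $\gamma^\theta$, which has at most $|E|+1$ contracts in its support, within the stated bounds. ∎

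### Proof of Corollary 2

Hardness is Theorem 1. For membership, apply Theorem 3 with error $\epsilon/4$. Enumerate all type profiles, reusing space, and add up their contributions to $U(\Gamma)$ with polynomially many bits of precision. This estimates $\mathrm{OPT}$ within $\epsilon/3$ in polynomial space, which distinguishes the two cases. ∎
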